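\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Pr}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\LARGE\bf Learning Rate-Constrained Scheduling for Remote State Estimation:\\ Polylogarithmic Regret for Generic Hidden Markov Channels and Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor reports on an unstable linear process and may transmit in a fraction $b$ of $T$ time slots. Packet losses are driven by a hidden Markov chain with unknown transition and loss probabilities, and the sensor observes only acknowledgments. We assume that $T$ and the number of channel states are known, that the channel lies in a known compact set of strictly positive, stabilizable channels, and that the planning problem for a given channel can be solved exactly. We construct a scheduler which, on every such channel, keeps the expected error covariance bounded and exceeds the budget with superpolynomially small probability. For Lebesgue-almost every pair of channel and budget, its expected total error is within a fixed power of $\log T$ of the best scheduler that knows the channel and meets the budget only in expectation. The difficulty is that a typical budget can select a Lagrange multiplier at which the optimal cost is not smooth. We prove that the constrained optimal cost nevertheless has nearly quadratic second differences in the channel parameters, in the mean. The proof needs no mixing property of the closed loop.
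\end{abstract}

\section{Introduction}
A battery-powered sensor can afford a limited number of transmissions during its mission. Where they should be placed depends on the channel. Wireless losses come in bursts, their statistics are rarely known before deployment, and the only way to measure them is to spend part of the budget.

For a known channel the problem is well studied. Threshold policies are optimal under independent losses~\cite{leong17}. Structural results and stability conditions are available for Markov channels~\cite{chakravorty,liu22}, and monotonicity has recently been proved when the channel state is hidden~\cite{mitsuhashi}.

Wu, Ren, Jia, Johansson and Shi~\cite{wu} studied independent losses with an unknown rate, under either a price per transmission or a constraint on the transmission rate. For the constrained problem they insert an estimate of the loss rate into a closed-form policy. Their guarantees are asymptotic, and they name Markov channels as a direction for future work. Later regret analyses treat independent losses, with priced transmissions~\cite{abd} or with a choice among channels~\cite{leong22}.

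This paper asks how much error an unknown channel with memory adds under a rate constraint. Under the assumptions of Section~\ref{sec:setup}, the contributions are as follows.
\begin{enumerate}
\item For every known hidden Markov channel in the class and almost every budget, meeting the budget on nearly all sample paths, rather than in expectation, adds only a polylogarithmic amount to the total error (Theorem~\ref{thm:known}).
\item The constrained optimal cost has second differences in the channel that are quadratic up to logarithms, after averaging over channels and budgets (Theorem~\ref{thm:reg}).
\item For almost every channel and budget, the added error stays polylogarithmic when all channel probabilities are unknown (Theorem~\ref{thm:main}). This is the main result. The power of the logarithm is large, but it does not depend on the process or on the number of channel states.
\end{enumerate}

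The constrained problem does not reduce to the priced one at a generic price. Already for independent losses the priced optimal cost is piecewise linear in the price, and all but countably many budgets select one of its corners~\cite{wu}. With a hidden state there are infinitely many beliefs, near ties between actions can occur at every scale, and the optimal policy is discontinuous. We control the effect of a model error at exactly these prices by a multiscale estimate on relative value functions (Lemma~\ref{lem:energy}).

Two lines of research are related. The first is regret minimization in average-cost partially observed problems. Bounds of order $T^{2/3}$, up to logarithms, hold when the whole model is unknown~\cite{xiong}, and of order $\sqrt{T\log T}$ when the observation model is known~\cite{russo}. Both need at least as many observations as hidden states. Logarithmic bounds have been obtained for finite parameter sets~\cite{jafarnia} and, under further conditions, for restless bandits that reveal the state of the played arm~\cite{tekin}. These works have bounded costs and no budget. Their bounds cover all instances that meet their assumptions, whereas ours excludes a null set.

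The second line is online allocation under a hard budget. Bounded or logarithmic regret is known for independent requests with a discrete or regular law~\cite{arlotto,lueker}, while irregular laws can force polynomial regret~\cite{besbes}. There a request is seen before it is served. From this literature we borrow the idea of correcting the spending more often near the horizon~\cite{jasin}. We know of no earlier polylogarithmic regret bound for a budget-constrained, partially observed problem with unknown dynamics and no resets.

Section~\ref{sec:setup} gives the model. Section~\ref{sec:known} treats a known channel and Section~\ref{sec:unknown} an unknown one. Section~\ref{sec:conc} concludes. All proofs are in the appendix.

\emph{Notations}: $\rho(\cdot)$ is the spectral radius, $|\cdot|$ the Euclidean norm and $\one$ the all-ones column. We put $\Lambda=\lceil\log_2T\rceil$ and $\varepsilon=2^{-10\Lambda}$, and take $T$ large. The positive constants $K,\kappa$ may change from line to line. They may depend on the process and on $\Theta,b_0$ below and, in statements about one fixed pair $(\theta,b)$, on that pair. They never depend on $T$ or on the history. We write $X\lesssim Y$ if $X\le K\Lambda^\alpha Y$ with an absolute exponent $\alpha$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $Ke^{-\kappa\Lambda^2}$. Intersections of polynomially many such events again hold w.o.p.

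\section{Problem Setup}\label{sec:setup}
\subsection{System Model}
The process and the estimators are those of~\cite{wu}. The state obeys $x(k+1)=Ax(k)+w(k)$ and the sensor measures $Cx(k)+v(k)$. The noises are independent, white and Gaussian, with covariances $\Sigma_w\succeq0$ and $\Sigma_v\succ0$. We assume that $(A,C)$ is detectable, $(A,\sqrt{\Sigma_w})$ is stabilizable and $\rho(A)\ge1$. The sensor runs a steady-state Kalman filter with error covariance $\overline P$. If the last delivery was $\tau$ slots ago, the remote error covariance has trace
\[
c(\tau)=\Tr\Big(A^\tau\overline P(A^\top)^\tau+\sum_{t<\tau}A^t\Sigma_w(A^\top)^t\Big).
\]
This function is nondecreasing and unbounded, and $c(\tau)^{1/\tau}\to\rho^2(A)$.

The channel state $\zeta(k)\in\{1,\dots,m\}$ is a stationary Markov chain with transition matrix $M$, independent of the process. Given this chain, slot $k$ is blocked with probability $d_{\zeta(k)}$, independently of the other slots. The decision $a(k)=1$ sends the local estimate in slot $k+1$. The holding time starts at $\tau(0)=0$. It resets to zero when a packet is sent in an unblocked slot, and otherwise grows by one. A policy chooses $a(k)\in\{0,1\}$ from past decisions, past acknowledgments and private randomness.

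Write $\theta=(M,d)$, $D=\mathrm{diag}(d)$, $F=DM$ and $S=M-F$. Let
\[
\Omega=\{\theta:\ M_{ij}>0,\ 0<d_i<1,\ \rho^2(A)\rho(F)<1\}.
\]
The last inequality is the stability condition of~\cite{liu22} for a sensor that always transmits. The set $\Omega$ is open in an affine space of dimension $m^2$, which carries Lebesgue measure. The case $m=1$ is the model of~\cite{wu}, and $m=2$ is the Gilbert--Elliott channel.

The sensor knows the process, $m$, $T$ and a compact set $\Theta\subset\Omega$ containing $\theta$. We may take $\Theta$ to be closed under relabeling of the states. We fix an arbitrary $b_0\in(0,1)$ and consider budgets $b\in(b_0,1)$.

\subsection{Performance Metrics and Problem Formulation}
Let $N_k=\sum_{t<k}a(t)$. Let $\mathcal C_T^\star(\theta,b)$ be the infimum of $\E_\theta\sum_{k<T}c(\tau(k))$ over all policies that know $\theta$ and satisfy $\E_\theta N_T\le bT$. The regret of a policy is
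\[
R_T(\theta,b)=\E_\theta\sum_{k<T}c(\tau(k))-\mathcal C_T^\star(\theta,b).
\]
\begin{problem}[Constrained communication]
Without knowing $\theta$, make $R_T(\theta,b)$ small while ensuring $N_T\le bT$ w.o.p.
\end{problem}
\begin{remark}
One cannot in general require $N_T\le bT$ surely. For $m=1$, such a policy loses all its packets with probability at least $d^{bT}$. Its expected error then grows exponentially if $\rho^2(A)d^b>1$, which is compatible with $\theta\in\Omega$.
\end{remark}

\section{Scheduling with Known Channel Condition}\label{sec:known}
Fix a finite union of closed cubes $\Theta_1\subset\Omega$ with $\Theta$ in its interior, and a compact neighborhood $\Theta_2\subset\Omega$ of $\Theta_1$. Let $\kappa_0\in(0,1/2]$ bound all $M_{ij}$, $d_i$ and $1-d_i$ from below on $\Theta_2$.

\subsection{Costly Communication}
We first charge a price $\lambda$ per transmission. A \emph{cycle} runs from one visit of $\tau$ to zero until the next. Within a cycle the sensor sees only failures. Hence, given its private randomness, a policy picks at the start of each cycle a \emph{pattern} $u=(u_0,u_1,\dots)$, where $u_\tau$ is the decision at holding time $\tau$. A cycle of length $\ell$ costs $C_\lambda(u,\ell)=\sum_{\tau<\ell}(c(\tau)+\lambda u_\tau)$.

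Let $h$ be the history at the start of a cycle, $h_+$ the history at its end, and $\Prob_\theta(\ell|h,u)$ the law of its length. Let $\U$ be the set of the $2^L$ patterns with $u_\tau=1$ for all $\tau\ge L$. The \emph{slow pattern} is the one with $u_\tau=0$ for all $\tau<L$.

\begin{lemma}[Optimality equation]\label{lem:bellman}
There are $\bar\lambda\ge2$, $L\ge2/(\kappa_0b_0)$ and $K_0$ with the following property. For each $p=(\theta,\lambda)\in\Theta_2\times[-\bar\lambda,2\bar\lambda]$ there are a number $g(p)$ and a function $V_p(h)\in[0,K_0]$, Borel in $p$, such that the \emph{gap}
\[
\Delta_p(h,u)=\sum_\ell\Prob_\theta(\ell|h,u)\big[C_\lambda(u,\ell)-g(p)\ell+V_p(h_+)\big]-V_p(h)
\]
satisfies $\min_{u\in\U}\Delta_p(h,u)=0$ for every $h$. Moreover:
\begin{enumerate}
\item[(i)] Every policy has $\E_\theta\sum_{k<T}[c(\tau(k))+\lambda a(k)]\ge Tg(p)-K$.
\item[(ii)] If its patterns lie in $\U$, this cost is at most $Tg(p)+K+\E_\theta\sum_i\Delta_p(h_i,u_i)$, where the sum is over the cycles begun before $T$.
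\item[(iii)] $g(\theta,\cdot)$ is concave with slopes in $[0,1]$. For $b\in(b_0,1)$, all maximizers of $g(\theta,\lambda)-\lambda b$ lie in $[0,\bar\lambda]$.
\end{enumerate}
\end{lemma}
Let $\pi_p$ be the policy that picks the first pattern in $\U$ with zero gap.

\begin{lemma}[Smoothness of one cycle]\label{lem:smooth}
There are $q<\rho^{-2}(A)$ and $t_0\in(0,1)$ such that each ball of radius $2t_0$ centered in $\Theta_1$ lies in $\Theta_2$, and the following holds for $\theta,\theta'$ in such a ball, all $h$ and all $u\in\U$. The probability $\Prob_\theta(\ell|h,u)$ and its first two derivatives in $\theta$ are at most $K\ell^2q^\ell$ in norm, $|g(\theta,\lambda)-g(\theta',\lambda)|\le K|\theta-\theta'|$, and
\begin{equation}\label{eq:chi}
\sum_\ell\frac{\Prob_{\theta'}(\ell|h,u)^2}{\Prob_\theta(\ell|h,u)}\le1+K|\theta-\theta'|^2.
\end{equation}
\end{lemma}
In particular the gaps are bounded, and w.o.p.\ none of the first $T$ cycles is longer than $\Lambda^2$. By \eqref{eq:chi} and the Cauchy--Schwarz inequality, any statistic $Y$ of $n$ consecutive cycles satisfies
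\begin{equation}\label{eq:contig}
\E_{\theta'}|Y|\le K(\E_\theta Y^2)^{1/2}\qquad\text{if }n|\theta-\theta'|^2\le4.
\end{equation}
Under the same condition, an event that holds w.o.p.\ under one channel does so under the other.

\subsection{Constrained Communication}
For $\vartheta\in\Theta_2$ and $b\in[0,1]$ put
\[
J(\vartheta,b)=\max_{-\bar\lambda\le\lambda\le2\bar\lambda}\,[g(\vartheta,\lambda)-\lambda b],
\]
and let $\lambda(\vartheta,b)$ be the least maximizer. For $b\in(b_0,1)$, Lemma~\ref{lem:bellman} gives $\mathcal C^\star_T(\theta,b)\ge TJ(\theta,b)-K$. Hence every policy with patterns in $\U$ satisfies
\begin{equation}\label{eq:regret}
R_T(\theta,b)\le K+\E_\theta\sum_i\Delta_{(\theta,\lambda(\theta,b))}(h_i,u_i)+\bar\lambda\,\E_\theta|N_T-bT|.
\end{equation}

For a given \emph{model} $\vartheta\in\Theta_1$ and budget $b$, write $\lambda_c=\lambda(\vartheta,b)$, and let the subscript $c$ refer to the point $(\vartheta,\lambda_c)$. Define
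\[
r(\sigma)=g(\vartheta,\lambda_c)+b\sigma-g(\vartheta,\lambda_c+\sigma),\qquad|\sigma|\le\bar\lambda.
\]
The function $r$ is convex and $0\le r(\sigma)\le|\sigma|$. It need not be $O(\sigma^2)$. What we need is that it grows at most quadratically from one scale to the next. Let $B=B(\vartheta,b)$ be the least number $B\ge2$ such that
\begin{equation}\label{eq:doubling}
r(k\sigma)+(k\sigma)^2\le Bk^2\,(r(\sigma)+\varepsilon)\qquad\text{for all real }|k|\ge1,\ |k\sigma|\le\bar\lambda.
\end{equation}
\begin{lemma}[Growth at a typical budget]\label{lem:doubling}
For every $\vartheta\in\Theta_1$, $\int_{b_0}^1B(\vartheta,b)\,db\le K\Lambda^3$.
\end{lemma}

Call $\vartheta$ \emph{balanced} if $B(\vartheta,b)\le\Lambda^6$. The \emph{excess} $e$ of a cycle is its number of transmissions minus $b\ell$. Let $Q$ be the least power of two that is at least $\Lambda^{21}$. For a power of two $n\in[Q,T]$, let $s_n$ be the least $s\in(0,1]$ with
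\[
\min\{r(s),r(-s)\}\ge(2K_0+1)/n,
\]
and put $s_n=1$ if there is none. A \emph{block} of size $n$ runs $\pi_{(\vartheta,\lambda_c+s_n)}$ or $\pi_{(\vartheta,\lambda_c-s_n)}$ for $n$ cycles. An \emph{epoch} of size $n$ runs $Q$ blocks of each of the sizes $n,n/2,\dots,Q$, in this order. A block uses the higher price if the excess accumulated so far in the epoch is nonnegative, and the lower price otherwise. An epoch has between $Qn$ and $2Qn$ cycles.

\begin{lemma}[One block]\label{lem:block}
Let $\vartheta$ be balanced. Then $1/n\le s_n\le1$ and $r(\pm s_n)\ge1/n$, and $s_{n/2}\le2s_n$ if $n>Q$. Run a block with price $\lambda_c\pm s_n$ on the channel $\vartheta$, from any history, and let $X$ be its total excess. Then
\[
\pm\E X\le-1/s_n,\qquad|X|\le\Lambda^9/s_n\ \text{ w.o.p.},\qquad\E\Big(\sum_{i<n}\Delta_c(h_i,u_i)\Big)^2\lesssim1.
\]
\end{lemma}
\begin{lemma}[One epoch]\label{lem:epoch}
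Run an epoch with a balanced model $\vartheta$ on the channel $\vartheta$, from any history. Then w.o.p.\ its total excess is $\lesssim1$ in absolute value.
\end{lemma}

\textbf{Algorithm 1}.
\begin{enumerate}
\item Transmit in every slot for the first $2Q^2\Lambda^5$ cycles.
\item At the current time $k$, let $n\ge Q$ be the largest power of two with $2Qn\le\min\{k,T-k\}/\Lambda^5$. Choose a model $\vartheta\in\Theta_1$, run an epoch of size $n$, and repeat this step. If there is no such $n$, use the slow pattern to the end.
\item (Guard.) If any cycle starts at a time $k$ with $N_k+b_0(T-k)+\Lambda^3>bT$, abandon the steps above and use the slow pattern to the end.
\end{enumerate}

\begin{theorem}[Known channel]\label{thm:known}
Let $\theta\in\Theta$ and run Algorithm 1 with $\vartheta=\theta$. Then $N_T\le bT$ w.o.p., and $R_T(\theta,b)\lesssim1$ for almost every $b\in(b_0,1)$.
\end{theorem}

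\section{Scheduling with Uncertain Channel Condition}\label{sec:unknown}
\subsection{Sensitivity to the Channel Parameters}
After $n$ cycles the channel is known to accuracy about $n^{-1/2}$. A loss per cycle that is linear in the model error would give regret of order $\sqrt T$. We show that the loss is nearly quadratic.

Fix $\vartheta\in\Theta_1$, $b\in(b_0,1)$ and a displacement $y$ with $\sqrt\varepsilon\le|y|\le t_0$. Put $y_j=(-2)^jy$, so that $y_{j+1}+2y_j=0$. Let $j_*\le5\Lambda$ be the last index with $|y_j|\le t_0$. For $0\le j\le j_*+1$ put $\lambda_j=\lambda(\vartheta+y_j,b)$ and $p_j=(\vartheta+y_j,\lambda_j)$. For $0\le j\le j_*$ define second differences of the cost and of the price,
\[
Z_j(b)=J(\vartheta+y_{j+1},b)+2J(\vartheta+y_j,b)-3J(\vartheta,b),\qquad\sigma_j=\frac{\lambda_{j+1}+2\lambda_j}3-\lambda_c,
\]
and set
\[
W=W(\vartheta,y,b)=1+\sum_{j=0}^{j_*}\frac{|Z_j(b)|+r(\sigma_j)}{|y_j|^2}.
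\]

Now run any policy with patterns in $\U$, possibly randomized, for $n$ cycles from any history, on a channel $\theta$ with $|\theta-\vartheta|\le|y|$. Write $\av\Phi=n^{-1}\E_\theta\sum_{i<n}\Phi(h_i,u_i)$. Let $\bar e(h,u)$ and $\bar\ell(h,u)$ be the conditional mean excess and length of a cycle under $\theta$.

\begin{lemma}[Multiscale estimate]\label{lem:energy}
Suppose that $\Gamma\ge2BW$, that $\av{\Delta_c}+1/n\le\Gamma|y|^2$, and that $|\sigma_j\av{\bar e}|\le\Gamma|y_j|^2$ for all $j\le j_*$. Then
\begin{equation}\label{eq:energy}
2\av{\Delta_{p_0}}+Z_0(b)\av{\bar\ell}\le3\av{\Delta_c}+3\sigma_0\av{\bar e}+K/n+K\Lambda^4\sqrt\Gamma\,|y|^2.
\end{equation}
\end{lemma}
The hypotheses involve $\Gamma$, but the last term involves only $\sqrt\Gamma$. The second differences of $J$ are therefore bounded in terms of their own square root, which forces them to be small on average.

\begin{theorem}[Regularity of the constrained cost]\label{thm:reg}
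Uniformly over $\sqrt\varepsilon\le|y|\le t_0$,
\[
\int_{\Theta_1}\int_{b_0}^1(b-b_0)^2\,W(\vartheta,y,b)\,db\,d\vartheta\lesssim1.
\]
\end{theorem}
\begin{lemma}[One block with a wrong model]\label{lem:wrong}
Let $\vartheta$ be balanced and $\theta=\vartheta+y$, with $\sqrt\varepsilon\le|y|\le t_0$ and $n|y|^2\le1$. A block of size $n$ with model $\vartheta$, run on $\theta$ from any history, satisfies
\[
\E_\theta\sum_{i<n}\Delta_{(\theta,\lambda(\theta,b))}(h_i,u_i)\lesssim W(\vartheta,y,b).
\]
\end{lemma}

\subsection{Constrained Communication with Parameter Learning}
Fix a $T^{-1}$-net of $\Theta$ with at most $KT^{m^2}$ points. After $\nu$ cycles, let $\hat\theta_\nu$ maximize the likelihood $\prod_{i<\nu}\Prob_\vartheta(\ell_i|h_i,u_i)$ over the net. Every pattern in $\U$ transmits persistently during a long outage. Together with the short initial phase, this identifies almost every channel.

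\begin{lemma}[Estimation in closed loop]\label{lem:mle}
For almost every $\theta\in\Theta$ the following holds under any policy with patterns in $\U$ that always transmits during its first $\Lambda^5$ cycles. W.o.p., for all $\Lambda^5\le\nu\le T$, the estimate $\hat\theta_\nu$ is within $(\Lambda^3/\nu)^{1/2}$ of a relabeling of $\theta$.
\end{lemma}

\textbf{Algorithm 2}. Run Algorithm 1. For an epoch of size $n$, draw $\vartheta$ uniformly from the balanced points of $\Theta_1$ within distance $\delta_n=(2Qn)^{-1/2}$ of the current estimate. If these points have measure zero, use the estimate itself.

\begin{theorem}[Unknown channel]\label{thm:main}
Under the assumptions of Section~\ref{sec:setup}, Algorithm 2 has the following properties.
\begin{enumerate}
\item[(i)] For every $\theta\in\Theta$ and $b\in(b_0,1)$,
\[
\max_{k<T}\E_\theta\,c(\tau(k))\le K,\qquad\Prob_\theta(N_T>bT)\le Ke^{-\kappa\log^2T},
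\]
and $\E_\theta N_T\le bT$ for all large $T$.
\item[(ii)] There is an absolute constant $\alpha$ such that, for Lebesgue-almost every $(\theta,b)\in\Theta\times(b_0,1)$,
\[
R_T(\theta,b)=O(\log^\alpha T).
\]
The implied constant may depend on $(\theta,b)$.
\end{enumerate}
\end{theorem}

\section{Conclusion}\label{sec:conc}
For almost every channel in the class and almost every budget, learning a hidden Markov channel from acknowledgments and meeting the budget with overwhelming probability together cost a polylogarithmic amount of estimation error. The scheduler needs the horizon, the number of channel states and exact solutions of the optimality equation. We have not optimized the exponent, and we make no claim about running time or about regret on the exceptional null set. The optimal exponent and the case of several sensors remain open.

\section*{Appendix}
The \emph{belief} $\mu$ is the row vector giving the law of $\zeta(k+1)$ given the history up to $k$. An idle slot, a loss and a delivery multiply $\mu$ on the right by $M$, $F$ and $S$, respectively. The entries of the product sum to the probability of the outcome, and the normalized product is the new belief. All beliefs lie in $\mathbb B=\{\mu:\min_i\mu_i\ge\kappa_0\}$.

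By compactness there is $q<\rho^{-2}(A)$ with $\|F^k\|\le Kq^k$ on $\Theta_2$. If a policy transmits at all holding times $\ge L$, then $\tau(k)\ge L+j$ requires the last $j$ slots to be blocked. This has probability at most $Kq^j$, so
\begin{equation}\label{eq:stable}
\sup_k\E_\theta\,c(\tau(k))\le K.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:bellman}}
Consider the policy that idles for $\lceil2/(\kappa_0b_0)\rceil$ slots and then transmits until delivery. Its rate is at most $b_0/2$, and by \eqref{eq:stable} its average error is at most some $K_1$ on $\Theta_2$. Put $\bar\lambda=\max\{2,2K_1/b_0\}$. Let $\bar g$ bound the expected cost at price $2\bar\lambda$ of a cycle that always transmits, over $\Theta_2$ and all initial laws. Put $K_2=\sum_\tau(\bar g+\bar\lambda-c(\tau))^+<\infty$. None of these constants depends on $L$.

\subsubsection{Existence}
We use vanishing discount and concavity, as in~\cite{platzman}. For $\gamma<1$ and $g\in[-\bar\lambda,\bar g]$, let $V$ be the bounded solution on the whole simplex of
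\[
V(\mu)=\min_{u\in\U}\E[C_\lambda(u,\ell)-g\ell+\gamma V(\mu_+)].
\]
Value iteration shows that $V$ is concave. It depends continuously on $g$, is nonnegative for $g=-\bar\lambda$, and is nonpositive for $g=\bar g$. Choose $g$ so that $\inf_{\mathbb B}V=0$.

Since $\mu_+\in\mathbb B$, we have $V\ge-K_2$ everywhere. For $\mu\in\mathbb B$ and any $\mu'$, write $\mu=\kappa_0\mu'+(1-\kappa_0)\mu''$. Concavity gives $V(\mu)\ge\kappa_0V(\mu')-K_2$, so $V\le K_0:=K_2/\kappa_0$. Being concave and uniformly bounded, these functions are uniformly Lipschitz on $\mathbb B$. A subsequential limit as $\gamma\uparrow1$ solves the undiscounted equation on $\mathbb B$. The solutions with these bounds form a nonempty compact set with closed graph in $p$, so one can be selected in a Borel way. Evaluating it at the belief of $h$ defines $V_p(h)$.

\subsubsection{Parts (i) and (ii)}
Choose $L\ge2/(\kappa_0b_0)$ such that
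\[
\kappa_0(c(L)-\bar g-\bar\lambda)\ge2\bar\lambda/\kappa_0+K_0.
\]
For a cycle that starts $t$ slots before the horizon, put
\[
Y(u)=\sum_{\tau<\min(\ell,t)}(c(\tau)+\lambda u_\tau-g)+V_p(h_+)1\{\ell<t\}-V_p(h).
\]
These variables sum to the total cost minus $Tg$, up to $K_0$. For $u\in\U$, the mean of $Y(u)$ differs from $\Delta_p(h,u)$ by an amount that decays geometrically in $t$. Different cycles have different $t$, which proves (ii).

For $u\notin\U$, let $u'\in\U$ agree with $u$ below $L$, and let $\tau\ge L$ be the first index with $u_\tau=0$. If $\tau\ge t-1$, then $|\E Y(u)-\E Y(u')|\le Kq^t$. Otherwise run both patterns on the same channel path. They agree unless holding time $\tau$ is reached. In that case their lengths satisfy $\ell\ge\ell'>\tau$, and
\[
Y(u)-Y(u')\ge(c(L)-\bar g-\bar\lambda)1\{\ell'=\tau+1\}-2\bar\lambda(\ell'-\tau)-K_0.
\]
Each transmission succeeds with conditional probability at least $\kappa_0$. The right side therefore has nonnegative conditional mean, which proves (i).

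\subsubsection{Part (iii)}
By (i) and (ii), $g$ is the limit of the optimal $T$-slot costs divided by $T$. These are infima of affine functions of $\lambda$ with slopes in $[0,1]$. At price zero it is optimal always to transmit, so $g(\theta,\lambda)\le g(\theta,0)+\lambda$. This excludes negative maximizers. For $\lambda>\bar\lambda$ we have $g(\theta,\lambda)-\lambda b\le K_1-\lambda b_0/2<0\le g(\theta,0)$.

\subsection{Proof of Lemma~\ref{lem:smooth}}
Smoothness of the filter is standard~\cite{legland}; we recall the argument. Use the coordinates $\log\mu$ modulo constants, with the oscillation norm. By Birkhoff's theorem~\cite{birkhoff}, multiplication by a matrix with entries in $[\kappa_0^2,1]$ contracts this norm by a fixed factor $\gamma_0<1$. All first and second partial derivatives of a belief update are bounded. Thus the norms of the first derivatives of successive beliefs in $\theta$ obey $a_{k+1}\le\gamma_0a_k+K$. Once these are bounded, so do the norms of the second derivatives. Both are therefore bounded uniformly in the history.

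The support of $\Prob_\theta(\cdot|h,u)$ does not depend on $\theta$. On it, $\Prob_\theta(\ell|h,u)$ is a product of $\ell$ conditional probabilities, each at least $\kappa_0$. The first two derivatives of its logarithm are hence at most $K\ell$. Together with $\Prob_\theta(\ell|h,u)\le Kq^\ell$, this gives the derivative bounds. With $t=|\theta-\theta'|$, the likelihood ratio differs from one by at most $K\ell te^{K\ell t}$. This gives \eqref{eq:chi} when $t_0$ is small.

Finally, run $\pi_p$, $p=(\theta,\lambda)$, on the channel $\theta'$. In each cycle, $C_\lambda-g(p)\ell+V_p(h_+)-V_p(h)$ has conditional mean at most $Kt$. With $(\theta',\lambda)$ in place of $p$ the mean is nonnegative. Subtracting and averaging over many cycles gives $g(\theta',\lambda)-g(\theta,\lambda)\le Kt$. The reverse bound is symmetric.

\subsection{Proof of Lemma~\ref{lem:doubling}}
For $|\sigma|<\varepsilon$, \eqref{eq:doubling} holds with $B=2$, because $r(k\sigma)\le|k|\varepsilon$.

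Let $\beta$ be the right derivative of $g(\vartheta,\cdot)$, extended by $1$ on the left and $0$ on the right. For $s$ an integer power of two, the intervals $I_{s,i}=(\beta((i+1)s),\beta(is))$ partition $(0,1)$ up to finitely many points. If $b\in I_{s,i}$, then $\lambda_c\in[is,(i+1)s]$. Let $\omega_s(b)$ be the distance from $b$ to the nearer end of $I_{s,i}$, and put $\phi_s(b)=\beta((i-1)s)-\beta((i+2)s)$. Since $r(\sigma)=\int_0^\sigma(b-\beta(\lambda_c+t))\,dt$,
\[
r(\sigma)\ge s\,\omega_s(b)\quad\text{if }|\sigma|\ge2s,\qquad r(\sigma)\le s\,\phi_s(b)\quad\text{if }|\sigma|\le s.
\]
Given $|\sigma|\ge\varepsilon$ and $k$, use the first bound with $s\in(|\sigma|/4,|\sigma|/2]$ and the second with $s'\in[|k\sigma|,2|k\sigma|)$. For almost every $b$ this gives
\[
B\le2+K\sum_{\varepsilon/4\le s\le s'\le2\bar\lambda}\frac s{s'}\cdot\frac{\phi_{s'}(b)+s'}{\omega_s(b)+\varepsilon},
\]
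where the sum has at most $K\Lambda^2$ terms.

Each $I_{s',i}$ consists of $s'/s$ intervals of the finer partition. On each of them the integral of $1/(\omega_s+\varepsilon)$ is at most $K\Lambda$. The values of $\phi_{s'}$ on the intervals $I_{s',i}$ sum to at most $3$, and at most $K/s'$ of these intervals are nonempty. Hence each term has integral at most $K\Lambda$.

\subsection{Proof of Lemma~\ref{lem:block}}
We start with an identity that holds for any model. Run $\pi_{(\vartheta,\lambda_c+s)}$ on $\vartheta$ for $k$ cycles from any history. Let $\bar e_k$ be the expected total excess and $\bar\ell_k\in[k,Kk]$ the expected duration. Subtracting the definitions of the gaps at two prices and telescoping gives
\begin{equation}\label{eq:price}
0\le\E\sum_{i<k}\Delta_{(\vartheta,\lambda_c+\sigma)}(h_i,u_i)=(\sigma-s)\bar e_k+(r(\sigma)-r(s))\bar\ell_k+R,\qquad|R|\le2K_0.
\end{equation}

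Let $\vartheta$ be balanced. By \eqref{eq:doubling}, $r(\pm1)\ge\Lambda^{-6}-\varepsilon\ge(2K_0+1)/Q$. Hence $\min r(\pm s_n)=(2K_0+1)/n$. The bounds on $s_n$ follow from $r(\sigma)\le|\sigma|$ and convexity. Write $s=s_n$. By \eqref{eq:doubling} again,
\begin{equation}\label{eq:quad}
r(\sigma)+\sigma^2\le K\Lambda^6\sigma^2/(ns^2)\quad(s\le|\sigma|\le\bar\lambda),\qquad\text{so }ns^2\le K\Lambda^6.
\end{equation}
We treat the higher price; the other case is symmetric. Taking $\sigma=0$ and $k=n$ in \eqref{eq:price} gives $\E X\le-1/s$. Next, from every history,
\begin{equation}\label{eq:means}
|\bar e_k|\le K\Lambda^6\sqrt{k/n}\,/s,\qquad1\le k\le n.
\end{equation}
For $k\ge ns^2$ this follows from \eqref{eq:price} and \eqref{eq:quad} with $\sigma=\pm2s\sqrt{n/k}$. For $k<ns^2$ it follows from $|\bar e_k|\le Kk$ and $ns^2\le K\Lambda^6$.

To bound $X$ we use a dyadic decomposition, as in~\cite{peligrad}. Split the block into segments of $2^j$ cycles. Let $X_j$ be the sum, over these segments, of the expected excess of the segment given the history at its start. Then $X_j-X_{j+1}$ is a sum of $n/2^{j+1}$ martingale differences, each at most $K\Lambda^6\sqrt{2^j/n}/s$ in absolute value. By Azuma's inequality, $|X_j-X_{j+1}|\le K\Lambda^7/s$ w.o.p. For $2^j=n$, \eqref{eq:means} gives $|X_j|\le K\Lambda^6/s$. Finally, $X-X_0$ is a sum of $n$ martingale differences with geometric tails, so $|X-X_0|\le K\Lambda\sqrt n\le K\Lambda^4/s$ w.o.p. Summing gives $|X|\le\Lambda^9/s$ w.o.p.

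By \eqref{eq:price} with $\sigma=0$ and by \eqref{eq:means}, the sum of $\Delta_c$ over the remaining cycles of the block has conditional mean at most $K\Lambda^6$ from every history. The terms are nonnegative, so the second moment of the whole sum is at most $2(K\Lambda^6)^2$.

\subsection{Proof of Lemma~\ref{lem:epoch}}
Put $\omega=\Lambda^9$. Consider the $Q$ blocks of one size $n$. Let $Y_i$ be $s_n$ times the excess accumulated in the epoch after $i$ of them. We claim that $|Y_0|\le8\omega^2\Lambda^2$ implies $|Y_Q|\le4\omega^2\Lambda^2$ w.o.p.

Let $\Psi_i=\exp(|Y_i|/(4\omega^2))$ if the first $i$ increments are at most $\omega$ in absolute value, and $\Psi_i=0$ otherwise. By Lemma~\ref{lem:block}, each increment has a conditional drift of at least $1$ toward zero. It is at most $\omega$ w.o.p.\ and has second moment at most $KT^2$. Truncation at $\omega$ therefore leaves a drift of at least $1/2$.

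If $|Y_i|\ge\omega$, the inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives $\E[\Psi_{i+1}|\text{past}]\le(1-1/(16\omega^2))\Psi_i$. If $|Y_i|<\omega$, then $\Psi_{i+1}\le2$. Since $Q\ge32\omega^2\Lambda^2$,
\[
\E\Psi_Q\le e^{-Q/(16\omega^2)}e^{2\Lambda^2}+32\omega^2\le1+32\omega^2.
\]
Markov's inequality proves the claim. As $s_{n/2}\le2s_n$, the claim can be applied to each size in turn. The final excess is at most $4\omega^2\Lambda^2/s_Q\le4\omega^2\Lambda^2Q$ in absolute value.

\subsection{Proof of Lemma~\ref{lem:energy}}
\subsubsection{A variance bound}
For a function $z$ of the history put
\[
\mathcal Lz(h,u)=\E_\theta[z(h_+)|h,u]-z(h),\qquad\|z\|=\av{\mathrm{Var}_\theta[z(h_+)|h,u]}^{1/2}.
\]
Then $\|\cdot\|$ is a seminorm. If $|z|\le K$, telescoping gives $|\av{\mathcal Lz}|\le K/n$. The conditional variance equals $\mathcal L(z^2)-2z\mathcal Lz-(\mathcal Lz)^2$, so
\begin{equation}\label{eq:cacc}
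\|z\|^2\le K\av{|\mathcal Lz|}+K/n.
\end{equation}

\subsubsection{Expansion of the gaps}
We attach a scale $t$ to each point of a finite family. The points $p_j$, $0\le j\le j_*+1$, have scale $|y_j|$. The points
\[
q_{j,i}=(\vartheta,\lambda_c+2^i\sigma_j),\qquad0\le j\le j_*,\quad0\le i\le i_j,
\]
have scale $2^i|y_j|$. Here $i_j\le5\Lambda$ is the first $i\ge0$ with $2^i\max\{|y_j|,|\sigma_j|\}\ge1$. Thus $2^i|\sigma_j|\le\bar\lambda$, and every scale is at least $|y|$.

For a point $p=(\vartheta+y',\lambda_c+\sigma')$ of the family put
\[
v_p=V_p-V_c,\qquad\varphi_p=g(p)-g_c-b\sigma',\qquad H(p)=\frac{|\sigma'|+\|v_p\|}t,
\]
and let $H_*=\max_pH(p)$. Note that $\varphi_{p_j}=J(\vartheta+y_j,b)-J(\vartheta,b)$ and $\varphi_{q_{j,i}}=-r(2^i\sigma_j)$. By the definition of the gaps,
\begin{align*}
\Delta_p-\Delta_c={}&\sum_\ell(\Prob_{\vartheta+y'}-\Prob_\vartheta)(\ell|h,u)\,[C_{\lambda_c}-g_c\ell+V_c(h_+)]\\
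&+\sum_\ell\Prob_{\vartheta+y'}(\ell|h,u)\,[\sigma'e-\varphi_p\ell+v_p(h_+)-v_p(h)].
\end{align*}
By Lemma~\ref{lem:smooth}, the first sum is $y'\cdot G(h,u)+O(|y'|^2)$, where $G$ does not depend on $p$. In the second sum replace $\vartheta+y'$ by $\theta$, which is within $2t$ of it. As $|\varphi_p|\le K(|y'|+|\sigma'|)$, the first two terms change by at most $Kt(t+|\sigma'|)$. By \eqref{eq:chi} and the Cauchy--Schwarz inequality, the term $v_p(h_+)$ changes by at most $Kt$ times its conditional standard deviation. Hence
\begin{equation}\label{eq:expand}
\Delta_p=\Delta_c+y'\cdot G+\sigma'\bar e-\varphi_p\bar\ell+\mathcal Lv_p+R_p,\qquad\av{|R_p|}\le K(1+H_*)t^2.
\end{equation}

\subsubsection{The gaps are small on average}
Add \eqref{eq:expand} for $p_{j+1}$ to twice \eqref{eq:expand} for $p_j$. The terms with $G$ cancel, and
\begin{equation}\label{eq:three}
\av{\Delta_{p_{j+1}}}+2\av{\Delta_{p_j}}+Z_j\av{\bar\ell}\le3\av{\Delta_c}+3\sigma_j\av{\bar e}+K/n+K(1+H_*)|y_j|^2.
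\end{equation}
At $q_{j,i}$, \eqref{eq:doubling} and the definition of $W$ give
\begin{equation}\label{eq:rq}
r(2^i\sigma_j)+(2^i\sigma_j)^2\le2BWt^2\le\Gamma t^2.
\end{equation}
Gaps are nonnegative. So the hypotheses and \eqref{eq:expand}--\eqref{eq:rq} imply $\av{|\Delta_p|}\le K(\Gamma+H_*)t^2$ at every point of the family.

\subsubsection{Passing between scales}
Consider
\[
z=v_{q_{j,i+1}}-2v_{q_{j,i}}\qquad\text{or}\qquad z=v_{p_{j+1}}+2v_{p_j}-3v_{q_{j,0}},
\]
and let $t$ be the smallest scale involved. In the corresponding combination of \eqref{eq:expand}, the terms with $G$ and with $\bar e$ both cancel. Thus $\mathcal Lz$ is a combination of gaps, remainders and a multiple of $\bar\ell$. Up to sign, the coefficient of $\bar\ell$ is $r(2^{i+1}\sigma_j)-2r(2^i\sigma_j)$ or $Z_j+3r(\sigma_j)$, which is at most $K\Gamma t^2$ in absolute value. Therefore $\av{|\mathcal Lz|}\le K(\Gamma+H_*)t^2$, and \eqref{eq:cacc} gives $\|z\|\le K\sqrt{\Gamma+H_*}\,t$. By the triangle inequality,
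\begin{align*}
H(q_{j,i})&\le H(q_{j,i+1})+K\sqrt{\Gamma+H_*},\\
H(p_j)&\le H(p_{j+1})+\tfrac32H(q_{j,0})+K\sqrt{\Gamma+H_*}.
\end{align*}
The numerator of $H$ is always bounded. At $q_{j,i_j}$ either $t\ge1$, or $1\le2^{i_j}|\sigma_j|\le\sqrt\Gamma\,t$ by \eqref{eq:rq}. Hence $H(q_{j,i_j})\le K\sqrt\Gamma$. At $p_{j_*+1}$ we have $t>t_0$, so $H\le K$.

Iterating the first inequality and then the second gives $H_*\le K\Lambda^2\sqrt{\Gamma+H_*}$. Hence $H_*\le K\Lambda^4\sqrt\Gamma$. Inserting this in \eqref{eq:three} with $j=0$ proves \eqref{eq:energy}.

\subsection{Proof of Theorem~\ref{thm:reg}}
Put $\chi=b-b_0$ and
\[
\mathcal A=\int_{\Theta_1}\int_{b_0}^1\chi\sum_{j\le j_*}\frac{|Z_j(b)|}{|y_j|^2}\,db\,d\vartheta<\infty.
\]

\subsubsection{Bounding $W$ by $\mathcal A$}
Fix $j$ and let
\[
\psi(\eta)=J(\vartheta,b)-J(\vartheta,b+\eta)-(\lambda_c+\sigma_j)\eta.
\]
The inequalities $J(\vartheta+y_i,b+\eta)\ge J(\vartheta+y_i,b)-\lambda_i\eta$ for $i=j,j+1$ give
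\[
3\psi(\eta)\le Z_j(b+\eta)-Z_j(b).
\]
The function $\psi$ is concave and $\psi(0)=0$. Let $b+\eta_*\in[0,1]$ be a slope of $g(\vartheta,\cdot)$ at $\lambda_c+\sigma_j$. Then $\psi(\eta_*)=r(\sigma_j)\le\bar\lambda|\eta_*|$.

Put $\eta_0=\min\{|\eta_*|,\chi/2\}\ge\chi|\eta_*|/2$. If $\eta_0<\varepsilon$, then $\chi r(\sigma_j)\le2\bar\lambda\varepsilon$. Otherwise take $\eta$ with the sign of $\eta_*$ and with $|\eta|$ a power of two in $(\eta_0/2,\eta_0]$. Concavity gives $\psi(\eta)\ge\chi r(\sigma_j)/4$. In both cases
\[
\chi\,r(\sigma_j)\le K\varepsilon+K\sum_\eta|Z_j(b+\eta)|.
\]
The sum is over $\eta=0$ and the signed powers of two with $\varepsilon/2\le|\eta|\le\chi/2$ and $b+\eta\le1$. There are at most $K\Lambda$ possible values, and each has $\chi\le2(b+\eta-b_0)$. Since $\varepsilon\le|y_j|^2$, translating the variable $b$ yields
\begin{equation}\label{eq:WA}
\iint\chi^2W\lesssim1+\mathcal A.
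\end{equation}

\subsubsection{Bounding $\mathcal A$ by $\sqrt W$}
Apply \eqref{eq:price} with $\sigma=0$, $k=n$ and $s=\pm n^{-1/2}$. On the channel $\vartheta$, both policies have $\av{\Delta_c}\le K/\sqrt n$. The first has $\av{\bar e}\le K/\sqrt n$ and the second has $\av{\bar e}\ge-K/\sqrt n$. Some initial randomization between them therefore has $|\av{\bar e}|\le K/\sqrt n$.

For large $n$ this policy satisfies the hypotheses of Lemma~\ref{lem:energy} with $\theta=\vartheta$ and $\Gamma=2BW$. Letting $n\to\infty$ and using $\av{\bar\ell}\ge1$ gives $Z_0^+\lesssim\sqrt{BW}|y|^2$. Since $W(\vartheta,y_j,b)\le W(\vartheta,y,b)$, replacing $y$ by $y_j$ gives
\[
Z_j^+\lesssim\sqrt{BW}\,|y_j|^2\qquad\text{for all }j\le j_*.
\]

To control the negative part, let $\Phi(y')=\int_{\Theta_1}J(\vartheta+y',b)\,d\vartheta$. By Lemma~\ref{lem:smooth}, $J(\cdot,b)$ has a bounded weak gradient, and $\nabla\Phi(y')=\int_{\Theta_1+y'}\nabla J$. This is Lipschitz in $y'$, because $\Theta_1$ is a finite union of cubes. Hence
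\[
\Big|\int_{\Theta_1}Z_j\,d\vartheta\Big|=|\Phi(-2y_j)+2\Phi(y_j)-3\Phi(0)|\le K|y_j|^2.
\]
Now use $|Z_j|=2Z_j^+-Z_j$, the Cauchy--Schwarz inequality, Lemma~\ref{lem:doubling} and \eqref{eq:WA}:
\[
\mathcal A\lesssim1+\Big(\iint B\Big)^{1/2}\Big(\iint\chi^2W\Big)^{1/2}\lesssim(1+\mathcal A)^{1/2}.
\]
Thus $\mathcal A\lesssim1$, and \eqref{eq:WA} finishes the proof.

\subsection{Proof of Lemma~\ref{lem:wrong}}
Transfer Lemma~\ref{lem:block} to the channel $\theta$ by \eqref{eq:contig}. As $\E_\theta X^2\le Kn^2$, this gives
\[
\av{\Delta_c}\lesssim1/n,\qquad|\av{\bar e}|\lesssim1/(ns_n).
\]
We have $r(\sigma_j)\le4^jW/n$ and $r(\pm s_n)\ge1/n$. Convexity of $r$ then gives $|\sigma_j|\le4^jWs_n$, so $|\sigma_j\av{\bar e}|\lesssim4^jW/n$. The hypotheses of Lemma~\ref{lem:energy} therefore hold with some $\Gamma\lesssim W/(n|y|^2)$. Since $|Z_0|\le W/n$, \eqref{eq:energy} gives $\av{\Delta_{p_0}}\lesssim W/n$. Finally, $p_0=(\theta,\lambda(\theta,b))$.

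\subsection{Proof of Lemma~\ref{lem:mle}}
For $u\in\U$, let $M_u$ be the ordered product over $\tau<L$ of $F$ (if $u_\tau=1$) or $M$ (if $u_\tau=0$). From the belief $\mu$, a cycle has length $L+k+1$ with probability $\mu M_uF^kS\one$. It is longer than $L+k$ with probability $\mu M_uF^k\one$. Let $\mu^*$ be the normalized left Perron vector of $F$.

\subsubsection{Generic conditions}
Almost every $\theta$ satisfies the following.
\begin{enumerate}
\item[(G1)] $M$ and $O=[\one,F\one,\dots,F^{m-1}\one]$ are invertible, and the $d_i$ are distinct.
\item[(G2)] For each $u\in\U$, the matrix map $M\mapsto(M-F)M_u$, with $F$ held fixed, has an injective derivative.
\item[(G3)] For each $u\in\U$ and $0\le k_1<\dots<k_m<m2^L$, the rows $\mu^*SM_uF^{k_i}$ are independent.
\end{enumerate}
These conditions say that finitely many functions do not vanish. The functions are real analytic on the connected set $\{M_{ij}>0,\ 0<d_i<1\}$, so one example suffices.

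Take $d_1>\dots>d_m$ and $M=I+tE$, where $E=\one\one^\top-mI$. At $t=0$, $O$ is a Vandermonde matrix. Also, every factor of $(M-F)M_u$ is then a positive diagonal matrix, so the derivative in (G2) multiplies each entry of a perturbation by a positive number. Thus (G1) and (G2) hold for small $t$.

Next diagonalize $F$ by a matrix $I+O(t)$. In the new basis $M=I+tE+O(t^2)$, and $\mu^*$ is a multiple of the first unit vector. By the computation just made, no entry of the first row of $(M-F)M_u$ vanishes for small $t>0$. The rows in (G3) thus form a generalized Vandermonde matrix with distinct positive nodes, times an invertible diagonal matrix. Such a matrix is invertible.

Fix $\theta$ satisfying (G1)--(G3).

\subsubsection{Nearby channels}
By the Perron--Frobenius theorem there is $k_0$ such that (G3) still holds with $\mu^*$ replaced by $\mu M_{u'}F^{k_0}$, for all $\mu\in\mathbb B$ and $u'\in\U$. Condition on the private randomness and consider three consecutive cycles, started from a belief $\mu$.

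Let $u'$ be the first pattern. Let $u$ be the second pattern when the first length is $L+k_0+1$. Let $u^{(k)}$ be the third pattern when, in addition, the second length is $L+k+1$. With $\xi=\mu M_{u'}F^{k_0}SM_u$, the following numbers are probabilities of events of these three cycles:
\begin{equation}\label{eq:events}
\xi F^k\one\quad(k<2m),\qquad\xi F^kSM_{u^{(k)}}F^{k'}\one\quad(k<m2^L,\ k'<m).
\end{equation}
We claim that a variation $(\dot\theta,\dot\mu)$ along which all of them have derivative zero must have $\dot\theta=0$.

Put $\tilde F=O^{-1}FO$, $\tilde M=O^{-1}MO$ and $\tilde\xi=\xi O$. The first list in \eqref{eq:events} contains the entries of $\tilde\xi$. It also determines the companion matrix $\tilde F$ through a linear system with the invertible Hankel matrix $(\xi F^{i+j}\one)_{i,j<m}$. Hence $\tilde\xi$ and $\tilde F$ have derivative zero.

Some pattern $u''$ equals $u^{(k)}$ for $m$ values of $k<m2^L$, and the corresponding rows $\tilde\xi\tilde F^k$ are independent. The second list then shows that $O^{-1}(M-F)M_{u''}O$ has derivative zero. This matrix is the polynomial of (G2) evaluated at $(\tilde M,\tilde F)$, and (G2) is invariant under similarity. Hence $\tilde M$ has derivative zero.

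With $Y=\dot OO^{-1}$ we obtain $\dot M=YM-MY$, $\dot F=YF-FY$ and $Y\one=0$. Since $D=FM^{-1}$, also $\dot D=YD-DY$. The left side is diagonal and the $d_i$ are distinct, so $Y$ is diagonal. Then $Y\one=0$ gives $Y=0$, which proves the claim.

There are finitely many lists \eqref{eq:events}, and $\mathbb B$ is compact. By the proof of Lemma~\ref{lem:smooth}, the beliefs under $\theta$ and $\vartheta$ differ by at most $K|\vartheta-\theta|$ after any history. The claim and Taylor's formula give $r_0>0$ with the following property. If $|\vartheta-\theta|\le r_0$, the conditional laws of any three consecutive cycles differ by at least $\kappa|\vartheta-\theta|$ in total variation.

Two laws at total variation distance $t$ have Hellinger affinity at most $1-t^2/2$. So the likelihood ratio $\mathcal R_\nu(\vartheta)$ of $\vartheta$ to $\theta$ after $\nu$ cycles satisfies
\begin{equation}\label{eq:near}
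\E_\theta\,\mathcal R_\nu(\vartheta)^{1/2}\le Ke^{-\kappa\nu|\vartheta-\theta|^2}\qquad(|\vartheta-\theta|\le r_0).
\end{equation}
The same holds near each relabeling of $\theta$.

\subsubsection{Distant channels}
Generic identifiability from an uninterrupted record goes back to~\cite{petrie}. In our case, the probabilities of outcome words under constant transmission have an $m$-dimensional linear representation with matrices $F,S$. It is minimal, because the columns $F^k\one$ span, and so do the rows $\xi F^k$ for all-ones patterns. Two minimal linear representations of the same function on words are similar~\cite[Ch.~2]{berstel}.

A channel $(M',d')$ with the same outcome law therefore has $M'=U^{-1}MU$ and $F'=U^{-1}FU$, with $U\one=\one$. Then $D'=U^{-1}DU$ is diagonal, and (G1) forces $U$ to be a permutation matrix.

The set of $\vartheta\in\Theta$ at distance at least $r_0$ from all relabelings of $\theta$ is compact. On this set, the stationary laws of some fixed number of outcomes stay at least $\kappa$ from the law under $\theta$. The hidden chains mix uniformly, so after a fixed delay the same holds from any pair of beliefs, with $\kappa/2$. The initial phase lasts at least $\Lambda^5$ slots, and later data cannot increase the affinity. Hence, on this set,
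\begin{equation}\label{eq:far}
\E_\theta\,\mathcal R_\nu(\vartheta)^{1/2}\le Ke^{-\kappa\Lambda^5}\qquad(\nu\ge\Lambda^5).
\end{equation}

\subsubsection{The maximizer}
Let $\theta_0$ be the net point nearest to $\theta$. By \eqref{eq:chi}, $\E_\theta[1/\mathcal R_\nu(\theta_0)]\le K$. Apply Markov's inequality with a union bound over the net and over $\nu\le T$. W.o.p., $\mathcal R_\nu(\theta_0)\ge e^{-\Lambda^2}$, and no $\mathcal R_\nu(\vartheta)^{1/2}$ exceeds $e^{\Lambda^2}$ times its bound in \eqref{eq:near} or \eqref{eq:far}. The maximizer is then not distant, and its squared distance to a relabeling of $\theta$ is at most $K\Lambda^2/\nu\le\Lambda^3/\nu$.

\subsection{Proof of Theorems~\ref{thm:known} and~\ref{thm:main}}
\subsubsection{Stability and the budget}
This part holds for any choice of models. All patterns lie in $\U$, so \eqref{eq:stable} applies.

The slow pattern makes at most $t/L\le\kappa_0b_0t/2$ deliveries in $t$ slots, and each transmission succeeds with conditional probability at least $\kappa_0$. By Chernoff's bound, it makes at most $b_0t+\Lambda^2$ transmissions in these slots w.o.p.

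For large $T$ the guard does not act at time $0$. Let $k<T$ be the last cycle start at which it has not yet acted. That cycle has at most $\Lambda^2$ slots w.o.p., and only the slow pattern follows it. Hence, w.o.p.,
\[
N_T\le N_k+b_0(T-k)+2\Lambda^2\le bT-\Lambda^3+2\Lambda^2.
\]
This proves Theorem~\ref{thm:main}(i) and the budget statement in Theorem~\ref{thm:known}.

\subsubsection{Typical pairs}
The quantities $B$, $W$, $Q$ and $\delta_n$ depend on $T$ only through $\Lambda$, and there are at most $\Lambda$ epoch sizes. For each size $n$, average $B(\theta-y,b)$ and $W(\theta-y,y,b)1\{|y|\ge\sqrt\varepsilon\}$ over the ball $|y|\le2\delta_n$. Let $\bar B_\Lambda(\theta,b)$ and $\bar W_\Lambda(\theta,b)$ be the sums of these averages over $n$.

By Lemma~\ref{lem:doubling} and Theorem~\ref{thm:reg}, for some absolute $\alpha'$ the function
\[
\sum_{\Lambda\text{ large}}\big(\Lambda^{-6}\bar B_\Lambda+\Lambda^{-\alpha'}(b-b_0)^2\bar W_\Lambda\big)
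\]
is integrable over $\Theta\times(b_0,1)$. So almost every pair satisfies
\begin{equation}\label{eq:typical}
\bar B_\Lambda(\theta,b)=o(\Lambda^6),\qquad\bar W_\Lambda(\theta,b)\lesssim1.
\end{equation}
Fix a pair for which Lemma~\ref{lem:mle} holds and \eqref{eq:typical} holds at every relabeling of $\theta$. Relabeling does not change the law of the cycles, $g$ or $\lambda(\theta,b)$. By telescoping, it changes the expected sum of gaps over an epoch by at most $2K_0$. We may therefore relabel $\theta$ at the start of each epoch.

\subsubsection{The scheduler without the guard}
An epoch that starts at time $k$ lasts at least $\min\{k,T-k\}/(4\Lambda^5)$ slots. Hence there are at most $K\Lambda^6$ epochs, each with at most $Q\Lambda$ blocks. The phases before and after the epochs have $\lesssim1$ cycles.

W.o.p., at least $k/\Lambda^2$ cycles precede an epoch that starts at $k$. Lemma~\ref{lem:mle} then puts the estimate within $(\Lambda^5/k)^{1/2}\le\delta_n$ of $\theta$. Condition on a history with this property.

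By \eqref{eq:typical}, balanced points fill at least half of the ball from which $\vartheta$ is drawn. The density of $y=\theta-\vartheta$ is therefore at most $K$ times the uniform density on $|y|\le2\delta_n$. The event $|y|<\sqrt\varepsilon$ has probability at most $KT^{-4}$, so it contributes at most $K$ to the expected sum of gaps. Outside this event, Lemma~\ref{lem:wrong} applies to every block of the epoch. Its bound is linear in $W$, so averaging over $y$ and using \eqref{eq:typical} gives $\lesssim1$ per block. In total,
\begin{equation}\label{eq:gaps}
\E_\theta\sum_i\Delta_{(\theta,\lambda(\theta,b))}(h_i,u_i)\lesssim1.
\end{equation}

An epoch has at most $2Qn$ cycles, and $2Qn|y|^2\le4$. By Lemma~\ref{lem:epoch} and \eqref{eq:contig}, its total excess is $\lesssim1$ in absolute value w.o.p.\ under $\theta$. Also, w.o.p.\ it uses at most a fraction $\Lambda^{-3}$ of the time remaining at its start. Hence there is a number $P_T\lesssim1$ such that, w.o.p.,
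\begin{equation}\label{eq:debt}
|N_k-bk|\le P_T+2(T-k)/\Lambda^3\qquad\text{for all }k\le T.
\end{equation}

\subsubsection{Restoring the guard}
The schedulers with and without the guard agree until the guard acts. It acts at time $k$ only if
\[
N_k-bk>(b-b_0)(T-k)-\Lambda^3.
\]
On the event \eqref{eq:debt} this forces $T-k\lesssim1$. Since the gaps are nonnegative and bounded, \eqref{eq:gaps} remains valid with the guard, and $\E_\theta|N_T-bT|\lesssim1$. Now \eqref{eq:regret} proves Theorem~\ref{thm:main}(ii).

For Theorem~\ref{thm:known}, fix any $\theta\in\Theta$. By Lemma~\ref{lem:doubling} and the Borel--Cantelli lemma, for almost every $b$ the model $\vartheta=\theta$ is balanced for all large $\Lambda$. Lemma~\ref{lem:block} then gives \eqref{eq:gaps}, and Lemma~\ref{lem:epoch} gives \eqref{eq:debt}. The guard is handled as above.

\end{document}
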